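# How Many Moments Make a Policy Fair? A Cube-Root Threshold for Constrained Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares estimation of heterogeneous treatment effects when the first $p$ moments of the fitted score must agree across two sensitive groups. For scores built on equal-sized strata, $k$ of them in the smaller group, we find a phase transition at $p\asymp k^{1/3}$. Below this scale, moments beyond the second have no effect on the limiting policy. If $p^3\ge(\pi^2+\varepsilon)k$ and $p=o(k)$, the policy asymptotically satisfies statistical parity and maximizes welfare among policies that do. We show that $\pi^2$ is the best possible constant, and we determine the limiting risk throughout the transition.

## 1 Introduction

Treatments are often allocated by estimating the conditional average treatment effect (CATE) and treating those whose estimate is positive. Kim and Zubizarreta (2023) introduced fairness into this procedure by projecting the CATE onto a linear model whose group means are constrained to agree. They observed that equal means need not give equal treatment rates. In their Remark 2.1 they suggested matching the first $p$ moments, and left that extension for future work.

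In this work, we ask how large $p$ must be for the resulting policy to be fair. A flexible model can satisfy high-order constraints by giving extreme scores to a few people and leaving everyone else untouched. The policy becomes fair only when this evasion costs more than compliance. We compute both costs.

### 1.1 Related Work

The least-squares score under full distributional parity is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020), and thresholding it gives the optimal fair classifier (Gaucher et al., 2023). Recent relaxations impose parity at finitely many thresholds (Charpentier et al., 2026).

The closest work is by Aswani and Olfat (2022). They show that a growing hierarchy of moment constraints enforces independence over a fixed polynomial model with bounded coefficients. In the other direction, Smola and Smola (2026) show that no finite list of linear criteria certifies fairness. Neither result determines what the optimizer does when the model and the number of constraints grow together.

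Moment relaxations have also been studied in optimal transport (Alfonsi et al., 2021; De Pascale et al., 2026). It is known that a superquadratic moment can be repaired at vanishing quadratic cost by sending a little mass far away (e.g., Lin et al., 2024).

In spectrum estimation, two laws on $[-M,M]$ with $p$ common moments are known to be $O(M/p)$ apart in Wasserstein-1 distance (Kong and Valiant, 2017). In our problem $M$ can be of order $\sqrt k$, so this bound requires $p\gg\sqrt k$. Bhattacharjee et al. (2024) improve such bounds by deflating outlying eigenvalues, an idea that points to the exponent $1/3$ on the sufficiency side.

Our proofs adapt the exponential weights of Combes and Thomas (1973), Beurling's weak-limit approach to sampling inequalities, and the degree argument of Bondarenko et al. (2013).

### 1.2 Contribution

We make two contributions. First, we derive the exact limiting risk of the moment-constrained estimator as a function of $p^3/k$. This shows that $p=o(k^{1/3})$ moments do no more than two. Second, we show that asymptotically exact parity sets in at a *finite* value of $p^3/k$, whose supremum over all CATE distributions is $\pi^2$. To our knowledge, this is the first sharp threshold for a moment hierarchy in fair learning.

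## 2 Setup and Framework

### 2.1 Scores and Policies

Let $W=(S,X)$ consist of a sensitive feature $S\in\{0,1\}$ and covariates $X$, and let $Y^0,Y^1$ be integrable potential outcomes. The CATE is $\tau(W)=\mathbb E(Y^1-Y^0\mid W)$, and a policy $g$ has welfare $\mathcal U(g)=\mathbb EY^0+\mathbb E(\tau g)$. We measure the unfairness of a score $f$ by the largest gap in treatment rates over all thresholds,
$$D(f)=\sup_c\big|\mathbb P(f>c\mid S=0)-\mathbb P(f>c\mid S=1)\big|.$$

Write $w_s=\mathbb P(S=s)\in(0,1)$. Let $\nu_s$ be the law of $\tau$ given $S=s$, with distribution function $F_s$, quantile function $Q_s$, mean $m_s$ and standard deviation $v_s$. Let $Q,\bar m,\bar v$ be the $w$-weighted averages of $Q_s,m_s,v_s$. Our two benchmarks are
$$f_2=\bar m+\bar v\,\frac{\tau-m_S}{v_S},\qquad f_\infty=Q\{F_S(\tau)\}.$$
The first is the closest score to $\tau$ with equal group means and variances. The second is the barycenter score, the closest with $D=0$. Their risks $\mathbb E(f-\tau)^2$ are
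$$V_2=w_0w_1\{(m_0-m_1)^2+(v_0-v_1)^2\},\qquad V_\infty=w_0w_1\int_0^1(Q_0-Q_1)^2 .$$

### 2.2 Motivating Example

In the example of Kim and Zubizarreta (2023), $w_0=w_1=1/2$, $X_2\mid S\sim N(2S-1,1)$ and $\tau=X_2^3/2$. The unconstrained optimal policy treats 16% of group 0 and 84% of group 1.

Here $m_1=-m_0=2$ and $v_0=v_1$, so $f_2=\tau-m_S$. The policy $\mathbb 1(f_2>0)$ treats 72% of group 0 and 28% of group 1, reversing the disparity. One might expect a third or fourth moment constraint to correct this. Our results show that, as the model grows, the rates converge to the same 72% and 28% for every fixed $p\ge2$.

### 2.3 The Moment-Constrained Estimator

Partition group $s$ into strata $\mathcal S_{s1},\dots,\mathcal S_{sk_s}$ containing equally many observations, and use their indicators as the basis. Let $t_{si}$ be the stratum average of the doubly robust pseudo-outcomes, and let $\hat w_s$ be the sample proportion of group $s$. With $p$ moments matched exactly, the program of Kim and Zubizarreta becomes
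$$
\begin{aligned}
&\underset{y}{\text{minimize}}\quad \sum_{s}\frac{\hat w_s}{k_s}\sum_{i=1}^{k_s}(y_{si}-t_{si})^2\\
&\text{subject to}\quad \frac1{k_0}\sum_i y_{0i}^j=\frac1{k_1}\sum_i y_{1i}^j,\qquad j=1,\dots,p .
\end{aligned}\tag{$\mathsf P_p$}
$$
Let $\hat f$ equal $y_{si}$ on $\mathcal S_{si}$, for any global minimizer $y$, and let $\hat g=\mathbb 1(\hat f>0)$. Let $\tilde\tau$ be the unconstrained fit, equal to $t_{si}$ on $\mathcal S_{si}$. All of these quantities, including $p$, depend on the sample size $n$.

**Notation.** We write $\mathcal F\mu(t)=\int e^{ity}d\mu(y)$, and $\mathsf W_2$ for the Wasserstein-2 distance. An unmarked norm is an $L_2$ norm.

## 3 The Phase Transition

We make the following assumptions.

- **(A1)** $\nu_0$ and $\nu_1$ are atomless and have finite variance.
- **(A2)** $\hat w_s\to w_s$, $\ \max_{s,i}|k_s\mathbb P(\mathcal S_{si}\mid S=s)-1|\to0$, and $\|\tilde\tau-\tau\|\to0$.
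- **(A3)** $k_0\to\infty$ and $2\le p=o(k_0)$. The design is either *unbalanced*, with $k_0/k_1\to r\in(0,1)$, or *balanced*, with $k_0=k_1$ and $r=1$.

Assumption (A2) says that the strata are nearly equiprobable and the unconstrained estimator is consistent, at any rate. Nothing else about the $t_{si}$ is used. We treat the inputs as deterministic sequences. If (A2) holds in probability, the convergence statements below hold in probability, by passing to subsequences.

Define the effective size $k_*=k_0$ in the unbalanced case and $k_*=k_0/2$ in the balanced case.

**Definition 3.1.** Two laws $\mu_0,\mu_1$ with finite variance are *$\sigma$-matched* if $\mathcal F\mu_0=\mathcal F\mu_1$ on $[-\sigma,\sigma]$. For $\sigma>0$, let $B(\sigma)$ be the infimum over $\sigma$-matched pairs of
$$\mathcal R(\mu_0,\mu_1)=\sum_s w_s\mathsf W_2^2(\mu_s,\nu_s).$$

Matched laws share their first two moments, so $V_2\le B(\sigma)\le V_\infty$. Set
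$$V(\kappa)=\inf_{\sigma>0}\Big\{B(\sigma)+\frac{\kappa}{4\sigma^2}\Big\},\qquad V(\infty)=V_\infty,\qquad \kappa_c=\sup_{\sigma>0}4\sigma^2\{V_\infty-B(\sigma)\}.$$
Then $V(\kappa)\le V_\infty$, with equality exactly when $\kappa\ge\kappa_c$.

**Theorem 3.2.** *Assume (A1)–(A3) and $p^3/k_*\to\kappa\in[0,\infty]$. Then*
$$\|\hat f-\tau\|^2\to V(\kappa).$$
*Moreover:*

*(i) If $\kappa=0$, then $\|\hat f-f_2\|\to0$.*

*(ii) If $\kappa<\kappa_c$, then $\liminf D(\hat f)>0$.*

*(iii) If $\kappa>\kappa_c$, then $\|\hat f-f_\infty\|\to0$ and $D(\hat f)\to0$.*

The two terms of $V(\kappa)$ have a direct interpretation. The bulk of the population pays $B(\sigma)$ to make the groups agree up to frequency $\sigma$. A vanishing fraction of each group receives scores spread over $[-p/\sigma,p/\sigma]$, which hides the remaining difference from all $p$ moments. In the unbalanced case this takes about $p/2$ strata of group 0, with mean square $p^2/(2\sigma^2)$, and so costs $\kappa/(4\sigma^2)$. A balanced design needs twice as many such strata, which explains the definition of $k_*$.

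For fixed $p$, the collapse in (i) also occurs for other bases, such as polynomials on a compact covariate space.

**Theorem 3.3.** *Assume (A1) and fix $p\ge2$. Let $b_1,b_2,\dots$ have dense span among the $L_p$ functions of $W$. Let $f^{(k)}$ minimize $\|f-\tau\|$ over the span of $b_1,\dots,b_k$, subject to equality of the first $p$ group moments. Then $\|f^{(k)}-f_2\|\to0$.*

**Remark 3.4.** Some upper bound on $p$ is needed in (A3). If $p\ge2k_0$, the two score laws must coincide (see the proof of Lemma A.1). When $k_0$ and $k_1$ are coprime, only constant scores are then feasible.

## 4 The Sharp Constant and the Fairness–Welfare Tradeoff

The critical value $\kappa_c$ depends on the unknown CATE. The next lemma bounds it uniformly.

**Lemma 4.1.** *Under (A1), $B(\sigma)\to V_2$ as $\sigma\downarrow0$, and for all $\sigma>0$,*
$$V_\infty-B(\sigma)\le\frac{\pi^2}{4\sigma^2}.$$
*Hence $\kappa_c\le\pi^2$. For any weights $w_0,w_1$, the supremum of $\kappa_c$ over smooth compactly supported densities $\nu_0,\nu_1$ equals $\pi^2$.*

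Combining this with Theorem 3.2 answers our question.

**Theorem 4.2.** *Assume (A1)–(A3).*

*(i) If $\liminf p^3/k_*>\pi^2$, then $D(\hat f)\to0$ and*
$$\mathcal U(\hat g)\to\max\{\mathcal U(g):\mathbb E(g\mid S=0)=\mathbb E(g\mid S=1)\}=\mathbb EY^0+\int_0^1Q_+ .$$

*(ii) If $p^3/k_*\to\kappa<\pi^2$, there are a bounded CATE and inputs satisfying (A1)–(A2) for which the gap between the two treatment rates of $\hat g$ does not tend to zero.*

*(iii) If $p^3/k_*\to0$, the treatment rate of $\hat g$ in group $s$ tends to $1-F_s(m_s-v_s\bar m/\bar v)$.*

The transition occurs at a finite $\kappa$ because the two competing quantities scale alike. Evading parity above frequency $\sigma$ saves at most $\pi^2/(4\sigma^2)$ and costs $\kappa/(4\sigma^2)$. When $\kappa>\pi^2$, no choice of $\sigma$ pays.

## 5 Discussion

With $k$ strata in the smaller group, about $(\pi^2k)^{1/3}$ moments make the least-squares policy fair, and in the worst case fewer do not. Agreement of skewness or kurtosis is therefore weak evidence of fairness when the score comes from a flexible model with unrestricted range.

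Our results have several limitations. They are asymptotic, and they concern global minimizers of a nonconvex program with zero tolerance. The sharp threshold is proved for equal-sized strata, while for general bases we prove only the collapse at fixed $p$. We do not treat designs with $k_0/k_1\to1$ and $k_0\ne k_1$, or the behavior of the policy exactly at $\kappa=\kappa_c>0$.

---

# APPENDIX

## A What Matching Moments Forces

Let $\nu_{s,n}$ be the empirical law of $t_{s1},\dots,t_{sk_s}$. By (A2), $\nu_{s,n}\to\nu_s$ in $\mathsf W_2$. Call $(\mu_{0,n},\mu_{1,n})$ *feasible* if $\mu_{s,n}$ is the empirical law of $k_s$ real scores and the first $p$ moments agree. The optimal value $\hat V$ of $(\mathsf P_p)$ is the minimum over feasible pairs of
$$\mathcal R_n=\sum_s\hat w_s\mathsf W_2^2(\mu_{s,n},\nu_{s,n}).$$
The zero score is feasible, so $\hat V=O(1)$. By (A2), $\|\hat f-\tau\|^2=\hat V+o(1)$, and the law of $\hat f$ given $S=s$ has density $1+o(1)$, uniformly, with respect to the optimal $\mu_{s,n}$.

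Every feasible sequence with bounded $\mathcal R_n$ has a subsequence along which
$$\mu_{s,n}\to\mu_s\ \text{weakly},\qquad \int y^2d\mu_{s,n}\to\int y^2d\mu_s+e_s,\qquad 0\le e_s<\infty. \tag{1}$$
Under (1), the quantile functions of $\mu_{s,n}$ converge weakly in $L_2(0,1)$, while those of $\nu_{s,n}$ converge strongly. Expanding the square gives
$$\mathcal R_n\to\mathcal R(\mu_0,\mu_1)+w_0e_0+w_1e_1. \tag{2}$$

**Lemma A.1.** *Let $q\ge1$, and let $\mu\ne\mu'$ be finitely supported laws with the same first $2q+2$ moments. List the distinct atoms of $\mu$ so that $|z_1|\ge|z_2|\ge\cdots$. Counting missing terms as zero, put*
$$\Sigma=\sum_{j=3}^{q+3}z_j^2,\qquad \bar a=\sqrt{\frac{\Sigma}{2q}}+\frac{2|z_1|}q .$$
*For each $\theta\in(0,1)$ there is $c>0$, depending only on $\theta$, such that*
$$|\mathcal F\mu(t)-\mathcal F\mu'(t)|\le2|t z_1|e^{-cq}\qquad\text{for }|t|\le\theta q/\bar a .$$

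*Proof.* Suppose $\mu$ had at most $q+1$ atoms. Integrating the square of the polynomial vanishing on them would show that $\mu'$ is carried by the same points, and interpolation would give $\mu'=\mu$. So $\mu$ has at least $q+2$ atoms, and the two laws share orthonormal polynomials $P_0,\dots,P_{q+1}$. For $j\le q$ these satisfy
$$yP_j=a_{j+1}P_{j+1}+\beta_jP_j+a_jP_{j-1},\qquad P_{-1}=0,$$
where $a_j=\int yP_{j-1}P_j\,d\mu\in(0,|z_1|]$ for $j\ge1$.

Let $\omega(z)=\mu\{z\}\sum_{j\le q}P_j(z)^2$. Then $\sum_z\omega(z)=q+1$, and $\omega\le1$ by Bessel's inequality. Let $a_j'$ be the integral defining $a_j$ with $z_1,z_2$ omitted. The Bessel and Cauchy–Schwarz inequalities give
$$2\sum_{j=1}^q a_j'^2\le\sum_{z\ne z_1,z_2}z^2\omega(z)\le\Sigma,\qquad\sum_{j=1}^q|a_j-a_j'|\le2|z_1| .$$
Hence $q^{-1}\sum_{j=1}^qa_j\le\bar a$.

Let $J$ be the symmetric tridiagonal matrix with diagonal $\beta_0,\dots,\beta_q$ and off-diagonal $a_1,\dots,a_q$. Put $u(t)=e^{itJ}(1,0,\dots,0)^\top$, with coordinates $u_0,\dots,u_q$. For $L>0$, let
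$$\gamma_j=\sum_{l=1}^j\operatorname{arsinh}(L/a_l),\qquad \mathsf D=\operatorname{diag}(e^{\gamma_j}).$$
The antisymmetric part of $\mathsf DJ\mathsf D^{-1}$ is tridiagonal with off-diagonal entries $\pm L$, so its norm is at most $2L$. Gronwall's inequality gives $\|\mathsf Du(t)\|\le e^{2L|t|}$.

The function $x\mapsto\operatorname{arsinh}(L/x)$ is convex and decreasing, so $\gamma_q\ge q\operatorname{arsinh}(L/\bar a)$. Take $L=\epsilon\bar a$, with $\epsilon$ so small that $c=\operatorname{arsinh}\epsilon-\theta\epsilon>0$. Then $|u_q(t)|\le e^{-cq}$ for $|t|\le\theta q/(2\bar a)$.

The polynomial $U_t=\sum_{j\le q}u_j(t)P_j$ has unit norm under both laws, and the recurrence gives
$$\partial_t(e^{-ity}U_t)=-ia_{q+1}u_q(t)e^{-ity}P_{q+1}.$$
Thus, for $|t|\le\theta q/\bar a$, we have $\|U_{t/2}-e^{ity/2}\|\le|tz_1|e^{-cq}/2$ under both laws. Consequently both Fourier transforms are within $|tz_1|e^{-cq}$ of the common value $\int U_{t/2}^2\,d\mu=\int U_{t/2}^2\,d\mu'$. ∎

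**Lemma A.2.** *Suppose $p^3/k_*\to\kappa\in(0,\infty)$ and a feasible sequence satisfies (1). Then $e_0=e_1=:e$, and $\mathcal F\mu_0(t)=\mathcal F\mu_1(t)$ whenever $4et^2\le\kappa$.*

*Proof.* We may assume $\mu_{0,n}\ne\mu_{1,n}$ for all large $n$, since otherwise the claim is immediate. All scores are $O(\sqrt{k_0})$. For any $R$, the squares of $O(p)$ scores from group $s$ sum to at most $O(p)R^2+k_s\int(y^2-R^2)_+d\mu_{s,n}$. Letting $n\to\infty$ and then $R\to\infty$ shows that
$$\text{the squares of any }O(p)\text{ scores from group }s\text{ sum to at most }k_s\{e_s+o(1)\}. \tag{3}$$

Apply Lemma A.1 with $\mu=\mu_{0,n}$ and $q=\lfloor p/2\rfloor-1$. Here $\Sigma\le k_0\{e_0+o(1)\}$ and $|z_1|/q^2\to0$. Therefore $\mathcal F\mu_0(t)=\mathcal F\mu_1(t)$ whenever $4(k_0/k_*)e_0t^2<\kappa$. This range contains a neighborhood of zero, so $\mu_0$ and $\mu_1$ have equal second moments and $e_0=e_1$. By continuity, the unbalanced case is proved.

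In the balanced case we must gain a factor of two. Let $H$ be the difference of the distribution functions of $\mu_{0,n}$ and $\mu_{1,n}$. It annihilates polynomials of degree below $p$, has $\|H\|_1=O(1)$, and satisfies
$$|\mathcal F\mu_{0,n}(t)-\mathcal F\mu_{1,n}(t)|=|t\,\mathcal FH(t)|.$$
Fix $t$ with $4et^2<\kappa$, and choose $\alpha$ with $\int\cos(ty+\alpha)H(y)\,dy=|\mathcal FH(t)|$.

Consider signed measures $\eta$ that are carried by non-score points where $H\ne0$, have the sign of $H$, have total variation one, and annihilate polynomials of degree below $p$. The measure $H\,dy/\|H\|_1$ is one of them. The mean of a random vector lies in the convex hull of any set carrying it, so some finitely supported $\eta$ gives $\cos(ty+\alpha)$ the same integral.

Maximizing that integral over this finite support is a linear program with $p+1$ equality constraints. A basic optimal solution $\eta$ has at most $p+1$ atoms and satisfies
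$$|\mathcal F\eta(t)|\ge|\mathcal FH(t)|/\|H\|_1 .$$
It changes sign at least $p$ times, since otherwise a polynomial of degree below $p$ would match its signs. So it has atoms $x_0<\dots<x_p$ of alternating sign.

Because $k_0=k_1$, the function $k_0H$ is integer valued. Each gap $(x_j,x_{j+1})$ therefore contains at least two scores, counted with multiplicity over both groups. For $0<j<p$, assign to $x_j$ its right-hand gap if $x_j\ge0$ and its left-hand gap otherwise. These gaps are distinct, and their scores have modulus at least $|x_j|$. By (3),
$$2\sum_{0<j<p}x_j^2\le k_0\{2e+o(1)\}.$$
The laws $2\eta^+$ and $2\eta^-$ share $p-1$ moments. For one of them, $\Sigma\le k_0\{e/2+o(1)\}=k_*\{e+o(1)\}$, because $\Sigma$ omits the two atoms of largest modulus. Lemma A.1 with $q=\lfloor(p-1)/2\rfloor-1$ now gives $\mathcal F\eta(t)\to0$, as required. ∎

## B Construction of Feasible Scores

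Fix an even Schwartz function $\psi\ge0$ with $\psi(0)=1$ and $\mathcal F\psi$ supported in $[-1,1]$. We use two standard facts (Boas, 1954). An entire function $F$ of exponential type at most $b$ with $|F|\le1$ on $\mathbb R$ satisfies $|F(z)|\le e^{b|\operatorname{Im}z|}$. It also satisfies Bernstein's inequality, $|F'|\le b$ on $\mathbb R$.

Fix $\sigma>0$, let $p\to\infty$, and put
$$M=p/\sigma,\qquad\Gamma(x)=M\sin(x/M),\qquad I=[-\pi M/2,\pi M/2],\qquad d_0=\frac{\sigma k_0}{2\pi k_*}.$$
The reflections in the endpoints of $I$ generate a group $\mathcal G$ that leaves $\Gamma$ invariant. Let $\mathcal T$ be the space of functions $P\circ\Gamma$, where $P$ is a real polynomial with $\deg P\le p$ and $P(0)=0$. We give it the norm $\|T\|_{\mathcal T}=\int_I|T'|$. Its members are trigonometric polynomials with frequencies in $[-\sigma,\sigma]$.

The next lemma turns densities with matching moments into equally weighted points with matching moments.

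**Lemma B.1.** *Fix $d>d_0$. For each $n$, let $\lambda_0,\lambda_1\ge d$ be $\mathcal G$-invariant $C^1$ functions with $\int_I\lambda_s=k_s$. Suppose that*
$$\sup|(1/\lambda_s)'|\to0,\qquad\sup|1/\lambda_1-r/\lambda_0|\to0, \tag{4}$$
*and that $k_0^{-1}\int_IT\lambda_0=k_1^{-1}\int_IT\lambda_1$ for all $T\in\mathcal T$. Define*
$$N_s(x)=\int_{-\pi M/2}^x\lambda_s,\qquad \mathcal N_s=\{x:N_s(x)\in\mathbb Z+\tfrac12\},$$
*and call the $k_s$ points of $\mathcal N_s\cap I$ the nodes of group $s$. For large $n$, one can move $O(M)$ nodes, each by at most one, so that every $T\in\mathcal T$ has the same average over the two groups.*

*Proof.* The sets $\mathcal N_s$ are $\mathcal G$-invariant. By (4), every real sequence $x_n$ has a subsequence along which one of the following holds, locally uniformly in $u$ and for both $s$:

- (a) $\lambda_s(x_n+u)\to\infty$;
- (b) $N_s(x_n+u)-\lfloor N_s(x_n)\rfloor\to\ell_su+c_s$, where $\ell_0\ge d$ and $\ell_1=\ell_0/r$.

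*Step 1: the initial error is small.* Let $E_s=N_s-\lfloor N_s+\frac12\rfloor$. Take an even Schwartz function $K$ with $\mathcal FK=1$ on $[-\sigma,\sigma]$ and $\mathcal FK$ supported in $(-2\pi d,2\pi d)$. Integration by parts gives
$$\sum_{\mathcal N_s\cap I}T-\int_IT\lambda_s=\int_IT'E_s .$$
The last integrand is $\mathcal G$-invariant, so the integral is half of that over a period $2\pi M$. Since $T'=K*T'$, its modulus is at most $\|K*E_s\|_\infty\|T\|_{\mathcal T}$.

We claim that $\|K*E_s\|_\infty\to0$. It suffices to show $K*E_s(x_n)\to0$ in cases (a) and (b). In case (b), $E_s(x_n+\cdot)$ converges boundedly and almost everywhere to a mean-zero function of period $1/\ell_s$. Its frequencies have modulus at least $2\pi d$, so convolution with $K$ annihilates it. In case (a), let $\Pi$ be a bounded primitive of $v-\lfloor v+\frac12\rfloor$, and write
$$E_s=\{\Pi(N_s)/\lambda_s\}'-\Pi(N_s)(1/\lambda_s)'.$$
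The claim follows by integration by parts and dominated convergence.

*Step 2: the nodes control band-limited functions.* Fix $\sigma_1\in(\sigma,\sigma d/d_0)$. We claim there is $C_0$ such that, for large $n$,
$$\sup_{\mathbb R}|F|\le C_0\sup_{\mathcal N_0\cup\mathcal N_1}|F|$$
for every entire $F$ of type at most $\sigma_1$ that is bounded on $\mathbb R$.

Otherwise, along a subsequence, there are $F_n$ and $x_n$ with $\sup_{\mathbb R}|F_n|=1$, $|F_n(x_n)|\ge\frac12$ and $\sup_{\mathcal N_0\cup\mathcal N_1}|F_n|\to0$. A further subsequence of $F_n(x_n+\cdot)$ converges locally uniformly to a nonzero entire $F$ with $|F(z)|\le e^{\sigma_1|\operatorname{Im}z|}$. By Jensen's formula, the real zeros of $F$ have lower density at most $\sigma_1/\pi$.

In case (a), $F$ vanishes on $\mathbb R$, a contradiction. In case (b), it vanishes on two arithmetic progressions of densities $\ell_0$ and $\ell_1$. Their union has lower density at least $d$. If $r<1$, every open gap of the first contains a point of the second, so the lower density is at least $2d$. In both designs it is at least $\sigma d/(\pi d_0)>\sigma_1/\pi$, again a contradiction.

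*Step 3: a separated subset suffices.* Let $\Lambda$ be a maximal $(2C_0\sigma_1)^{-1}$-separated set of nodes, so $|\Lambda|=O(M)$. Step 2 and Bernstein's inequality give $\sup_{\mathbb R}|F|\le2C_0\sup_{\mathcal G\Lambda}|F|$. Apply this to $F(u)=T'(u)\chi(u-x)$, where $\chi(u)=\psi\{(\sigma_1-\sigma)u\}$, to get
$$|T'(x)|\le2C_0\sum_{\xi\in\Lambda}|T'(\xi)|\sum_{\gamma\in\mathcal G}\chi(\gamma\xi-x).$$
Integrating over $I$ gives the first of the bounds
$$\|T\|_{\mathcal T}\le C_1\sum_{\xi\in\Lambda}|T'(\xi)|,\qquad\sum_{\xi\in\Lambda}\sup_{|u-\xi|\le1}|T''(u)|\le C_2\|T\|_{\mathcal T}, \tag{5}$$
with constants independent of $n$. For the second, $T''=K'*T'$ bounds the $\xi$-th term by a constant times
$$\int_I|T'(x)|\sum_{\gamma\in\mathcal G}(1+|x-\gamma\xi|)^{-2}dx,$$
and the family $(\gamma\xi)$ has boundedly many members in each unit interval.

*Step 4: exact matching.* For each $\xi\in\Lambda$, choose a group $s(\xi)$ with a node at $\xi$. Let $h\in(0,1)$ and $\zeta=1/(2C_1|\Lambda|)$. Given $T\in\mathcal T$, move that node to
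$$\xi+(-1)^{s(\xi)}h\,\frac{T'(\xi)}{|T'(\xi)|+\zeta}.$$
For $U\in\mathcal T$, let $L_T(U)$ be the resulting average of $U$ over group 0 minus its average over group 1. Then $T\mapsto L_T$ is a continuous map from $\mathcal T$ to its dual.

Step 1, Taylor's formula, (5) and the inequality $a^2/(|a|+\zeta)\ge|a|-\zeta$ give
$$k_0L_T(T)\ge\frac{k_0}{k_1}\frac{h}{2C_1}-\frac{C_2h^2}{2}-o(1),$$
uniformly over $\|T\|_{\mathcal T}=1$. This is positive for a small fixed $h$ and large $n$. Identify $\mathcal T$ with its dual through any inner product. On the unit sphere, $T\mapsto L_T$ is then linearly homotopic to the identity through nonvanishing maps. Its degree is one, so $L_T=0$ for some $T$ in the unit ball. ∎

**Lemma B.2.** *If $p^3/k_*\to\kappa\in(0,\infty]$, then $\limsup\hat V\le V(\kappa)$.*

*Proof.* First let $\kappa<\infty$, and take a $\sigma$-matched pair $(\mu_0,\mu_1)$. We show that $\limsup\hat V\le\mathcal R(\mu_0,\mu_1)+\kappa/(4\sigma^2)$.

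Multiply both laws by $\psi(\epsilon y)$. The resulting transforms agree on $[-\sigma+\epsilon,\sigma-\epsilon]$, so in particular the masses agree. Normalize, convolve with $N(0,\epsilon^2)$, and mix with weight $\epsilon$ with the density proportional to $(1+y^2)^{-2}$. The new pair is $(\sigma-\epsilon)$-matched and tends to the old one in $\mathsf W_2$ as $\epsilon\to0$. We may thus assume that $\mu_s$ has a density $\rho_s$ equal to a nonnegative Schwartz function plus $c(1+y^2)^{-2}$, with the same $c>0$ for both groups. Then $\rho_s'/\rho_s\to0$ and $\rho_1/\rho_0\to1$ at infinity.

Fix $d>d_0$, let $\epsilon_n=d\pi M/k_0\to0$, and define
$$\lambda_s(x)=k_s\Big\{(1-\epsilon_n)\sum_{\gamma\in\mathcal G}\rho_s(\gamma x)+\frac{\epsilon_n}{\pi M}\Big\}.$$
For large $n$, $\lambda_s\ge d$ and $\int_I\lambda_s=k_s$. Since the pair is $\sigma$-matched, $\int T\rho_0=\int T\rho_1$ for all $T\in\mathcal T$. This gives the matching hypothesis of Lemma B.1.

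It suffices to check (4) on $I$, where $|\gamma x|\ge|x|$ for all $\gamma$. On $|x|\ge R$, both $|\lambda_s'|/\lambda_s$ and $|k_1\lambda_0/(k_0\lambda_1)-1|$ are small for large $R$, uniformly in $n$, while $1/\lambda_s\le1/d$. On $|x|\le R$, the ratio $|\lambda_s'|/\lambda_s$ is bounded and $\lambda_s\to\infty$ uniformly. So (4) holds.

Take as scores the images under $\Gamma$ of the moved nodes from Lemma B.1. They form a feasible pair. Before the move, the nodes have a distribution function within $1/k_s$ of $N_s/k_s$ on $I$. Only $o(k_0)$ nodes move, the densities $\lambda_s\mathbb 1_I/k_s$ tend to $\rho_s$ in $L_1$, and $\Gamma(x)\to x$ locally uniformly. Hence $\mu_{s,n}\to\mu_s$ weakly.

The function $\Gamma^2$ is $M$-Lipschitz and has variation $2M^2$ on $I$. Therefore
$$\int y^2d\mu_{s,n}=(1-\epsilon_n)\int\Gamma^2\rho_s+\frac{\epsilon_nM^2}{2}+O\Big(\frac{M^2}{k_0}\Big)\longrightarrow\int y^2d\mu_s+\frac d{d_0}\cdot\frac{\kappa}{4\sigma^2}.$$
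Apply (2) and let $d\downarrow d_0$.

Now let $\kappa=\infty$, and set $\sigma=1$. Let $\Theta$ have a smooth positive density $\rho$ on $[-\pi/2,\pi/2]$, constant near the endpoints, and extend $\rho$ by reflection. Since $p=o(k_0)$, Lemma B.1 applies to $\lambda_s(x)=k_s\rho(x/M)/M$. For fixed $R$, the values of $R\sin(x/M)$ at the moved nodes are feasible scores, and both score laws converge in $\mathsf W_2$ to the law of $R\sin\Theta$. Such laws are $\mathsf W_2$-dense, so $\limsup\hat V\le V_\infty$. ∎

## C Proofs

### C.1 Proof of Lemma 4.1

*The limit at zero.* By truncating and restandardizing the group laws of $f_2$, we obtain compactly supported $\mu_0,\mu_1$ with equal means and variances and with $\mathcal R(\mu_0,\mu_1)$ arbitrarily close to $V_2$. Let $K$ be a real Schwartz function with $\mathcal FK=1$ on $[-1,1]$, and put
$$\varrho(x)=\int\sigma K\{\sigma(x-y)\}\,d(\mu_0-\mu_1)(y).$$
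Taylor expansion to second order in $y$ gives $|\varrho(x)|\le C\sigma^4(1+\sigma|x|)^{-4}$ for $\sigma\le1$. Hence $\int(1+x^2)|\varrho|=O(\sigma)$.

The measures $\mu_0+\varrho^-$ and $\mu_1+\varrho^+$ differ by $\mu_0-\mu_1-\varrho$, whose transform vanishes on $[-\sigma,\sigma]$. After normalization they are $\sigma$-matched, and they tend to $\mu_0,\mu_1$ in $\mathsf W_2$ as $\sigma\to0$. Thus $B(\sigma)\to V_2$.

*The upper bound.* Define $h(Q(u))=w_0Q_0(u)$. This function is nondecreasing and 1-Lipschitz on the range of $Q$, and it extends to $\mathbb R$ with the same properties. Let $\phi'(y)=2h(y)-y$, so that $|\phi''|\le1$.

Let $(\mu_0,\mu_1)$ be $\sigma$-matched, with quantile functions $G_0,G_1$. Since $\|G_0\|=\|G_1\|$,
$$\mathcal R(\mu_0,\mu_1)+\int\phi\,d(\mu_0-\mu_1)=\sum_s\int_0^1\Big\{w_sQ_s^2+\tfrac12G_s^2+(-1)^s\phi(G_s)-2w_sQ_sG_s\Big\}.$$
Each integrand is convex in $G_s$ and has zero derivative at $G_s=Q$. Substituting $G_0=G_1=Q$ gives
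$$V_\infty-\mathcal R(\mu_0,\mu_1)\le\int\phi\,d(\mu_0-\mu_1).$$

Put
$$\Delta(x)=\int(x-y)_+\,d(\mu_0-\mu_1)(y)=\int(y-x)_+\,d(\mu_0-\mu_1)(y).$$
This function is integrable, and $\Delta''=\mu_0-\mu_1$. Taylor's formula gives $\int\phi\,d(\mu_0-\mu_1)=\int\phi''\Delta\le\|\Delta\|_1$.

We now use a classical theorem of Krein (1938; see Akhiezer, 1956, Chapter V): there is $\Phi\in L_1(\mathbb R)$ with $\mathcal F\Phi(t)=t^{-2}$ for $|t|\ge\sigma$ and $\|\Phi\|_1=\pi^2/(8\sigma^2)$. Comparing transforms shows that $\Delta=-\Phi*(\mu_0-\mu_1)$. Hence $\|\Delta\|_1\le\pi^2/(4\sigma^2)$.

*Sharpness.* For $\epsilon\in(0,1)$, let $\psi_\epsilon$ be the probability density proportional to $\psi(\epsilon y)$. Put
$$\mu_s=2\sum_{j\equiv s\ (\mathrm{mod}\ 2)}\psi_\epsilon(j)\,\delta_j.$$
Poisson summation gives $\mathcal F\mu_s(t)=\sum_{l\in\mathbb Z}(-1)^{ls}\mathcal F\psi_\epsilon(t+\pi l)$. So these are $(\pi-\epsilon)$-matched probability laws. Their quantile functions satisfy $|G_0-G_1|\ge1$, since one takes even values and the other odd values.

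Choose $Q_s=G_s/(2w_s)$, so that $Q=(G_0+G_1)/2$. Using $\|G_0\|=\|G_1\|$,
$$V_\infty-\mathcal R(\mu_0,\mu_1)=\|G_0\|^2-\|Q\|^2=\tfrac14\|G_0-G_1\|^2\ge\tfrac14 .$$
The left side is $\mathsf W_2$-continuous in $(\nu_0,\nu_1)$. It therefore exceeds $(1-\epsilon)/4$ for some smooth compactly supported densities. For these, $\kappa_c\ge(1-\epsilon)(\pi-\epsilon)^2$. ∎

### C.2 Proof of Theorem 3.2

*The risk when $\kappa>0$.* Lemma B.2 gives the upper bound. For the lower bound with $\kappa<\infty$, consider any subsequence of minimizers satisfying (1). By (2) and Lemma A.2, $\hat V\to\mathcal R(\mu_0,\mu_1)+e$. If $e=0$, then $\mu_0=\mu_1$ and the limit is at least $V_\infty$. If $e>0$, the pair is $\sigma$-matched with $\sigma^2=\kappa/(4e)$, and
$$\lim\hat V\ge B(\sigma)+\frac{\kappa}{4\sigma^2}. \tag{6}$$
In both cases the limit is at least $V(\kappa)$. For $\kappa=\infty$, note that $\hat V$ is nondecreasing in $p$. So $\liminf\hat V\ge V(\pi^2)=V_\infty$, by Lemma 4.1.

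*The risk when $\kappa=0$, and (i).* Monotonicity in $p$ and Lemma 4.1 give
$$\limsup\hat V\le\inf_{\kappa'>0}V(\kappa')=V(0)=V_2.$$
Let $\alpha_s$ and $\beta_s$ be the mean and standard deviation of $\hat f$ in group $s$, and let $c_s$ be its correlation with $\tau$ in that group (zero if $\beta_s=0$). Then
$$\|\hat f-\tau\|^2=\sum_sw_s\{(\alpha_s-m_s)^2+(\beta_s-v_s)^2+2\beta_sv_s(1-c_s)\}.$$
These quantities are bounded, and $\alpha_0-\alpha_1\to0$ and $\beta_0-\beta_1\to0$. Hence
$$\|\hat f-\tau\|^2=V_2+(\alpha_0-\bar m)^2+(\beta_0-\bar v)^2+2\sum_sw_s\beta_sv_s(1-c_s)+o(1). \tag{7}$$
So the risk tends to $V_2$, with $\alpha_s\to\bar m$, $\beta_s\to\bar v$ and $c_s\to1$. This gives $\|\hat f-f_2\|\to0$.

*(ii).* Here $V(\kappa)<V_\infty$, so by (2) every limit in (1) has $\mu_0\ne\mu_1$. Hence $D(\hat f)$ cannot tend to zero along any subsequence.

*(iii).* Here $\hat V\to V_\infty$. Choose $\kappa'\in(\kappa_c,\kappa)$, and apply Lemma A.2 using only the first $\lfloor(\kappa'k_*)^{1/3}\rfloor$ constraints. If a limit in (1) had $e>0$, then (6) with $\kappa'$ would give
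$$V_\infty\ge V_\infty+\frac{\kappa'-\kappa_c}{4\sigma^2},$$
which is false. So $e=0$ and $\mu_0=\mu_1$. If $G$ is their common quantile function, then $\mathcal R(\mu_0,\mu_1)=V_\infty+\|G-Q\|^2$, and therefore $G=Q$. By (A1), $Q$ is strictly increasing. The limit law is thus atomless, and $D(\hat f)\to0$.

Any weak limit of the law of $(\tau,\hat f)$ given $S=s$ couples $\nu_s$ with this limit law. The weighted quadratic costs of the two couplings sum to at most $V_\infty$, so both are optimal. The optimal coupling on the line is the monotone one, which is carried by the graph of $Q\circ F_s$. This map is continuous $\nu_s$-almost everywhere, so $\hat f\to f_\infty$ in $\mathbb P$-measure. Since $e=0$, second moments converge as well, and $\|\hat f-f_\infty\|\to0$. ∎

### C.3 Proof of Theorem 3.3

By the calculation leading to (7), it suffices to find feasible members of the span with risk arbitrarily close to $V_2$.

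Apply Theorem 3.2(i) with $k_0=k_1$, taking the within-group quantile classes of $\tau$ as strata and the stratum means of $\tau$ as the $t_{si}$. These strata are exactly equiprobable. We obtain a step function $f$, arbitrarily close to $f_2$, that satisfies the population constraints. Since $f_2$ has an atomless law, we may assume that $f$ takes at least $p$ values.

Let $\mathrm{uf}=(1-S)/w_0-S/w_1$. The constraint map $\Psi(f)=(\mathbb E[\mathrm{uf}\cdot f^j])_{j=1}^p$ is $C^1$ on $L_p$. Its derivative at $f$ is onto, because no nonzero polynomial of degree below $p$ vanishes at all values of $f$. By density, the derivative is invertible on some $p$-dimensional subspace of the span.

The implicit function theorem now shows that any member of the span sufficiently close to $f$ in $L_p$ can be made feasible by a correction from this subspace. The correction tends to zero with the distance to $f$, which completes the proof. ∎

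### C.4 Proof of Theorem 4.2

*(i).* Passing to subsequences, Theorem 3.2(iii) and Lemma 4.1 give $D(\hat f)\to0$ and $\hat f\to f_\infty$ in $L_2$. Since $\mathbb P(f_\infty=0)=0$,
$$\mathcal U(\hat g)\to\mathcal U\{\mathbb 1(f_\infty>0)\}=\mathbb EY^0+\int_0^1Q_+.$$
The policy $\mathbb 1(f_\infty>0)$ has equal treatment rates. Any policy that treats a fraction $1-u$ of each group has $\mathbb E(\tau g)\le\sum_sw_s\int_u^1Q_s\le\int_0^1Q_+$. So this value is the maximum.

*(ii).* By Lemma 4.1, choose a bounded CATE satisfying (A1) with $\kappa_c>\kappa$. Use its within-group quantile classes as strata and its stratum means as inputs. As in the proof of Theorem 3.2(ii), a subsequence of minimizers has limits $\mu_0\ne\mu_1$. Let $c$ be a common continuity point at which their distribution functions differ.

Replacing $\tau$ and every $t_{si}$ by $\tau-c$ and $t_{si}-c$ shifts the minimizers by $-c$, because the constraints are invariant under a common translation. For the shifted problem, the gap in treatment rates has a nonzero limit along that subsequence.

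*(iii).* This follows from Theorem 3.2(i) and $\mathbb P(f_2=0)=0$. ∎
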